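\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Arg}{Arg}

\title{Delay-Coupled Agents with Stable Local Dynamics:\\ Sharp Convergence Rates and Convexity\\ of the Stability Region at Large Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formation of identical linear agents with delayed interactions is stable when the eigenvalues of its Laplacian lie in a certain region of the complex plane. If the local dynamics is stable and instantaneous and the coupling is purely delayed, this region tends to a disc as the delay $\tau$ grows. We determine how it does so, for agents of any dimension and any coupling matrix that affects the spectrum. For large $\tau$ the whole region is strictly convex, its boundary has an explicit asymptotic profile, and its distance from the disc has exact order $\tau^{-2q}$ for a positive integer $q$. Multiple and degenerate spectral branches are allowed. These results rest on finite-delay bounds for $\dot x=Ax+Bx(t-\tau)$ with $A$ Hurwitz. Let $\rho$ be the peak spectral radius of $(i\omega I-A)^{-1}B$, and let $\kappa$ be the maximal group delay of $A$. If $B$ has rank one and $\tau\ge3\kappa$, stability forces $\rho<1/\cos(\pi\kappa/\tau)$, which is asymptotically sharp. If $B$ has rank $m$ and $\tau\ge100m\kappa$, stability forces $\rho<\exp(42m\kappa/\tau)$. For $m\ge2$, the order $1/\tau$ is optimal among bounds that are uniform in $B$. The rank-one bound applies to inertial agents with arbitrary delayed proportional-derivative gains, for every mode whose instantaneous part is stable.
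\end{abstract}

\section{Introduction}

Robots, vehicles and animals that move in formation react to their neighbors only after a lag. For identical agents, small deviations from the formation obey a linear Delay Differential Equation (DDE). The Master Stability Function (MSF) approach \cite{PC} reduces the role of the network to one question: do all eigenvalues $\lambda$ of the Laplacian lie in a stability region $S_\tau\subset\mathbb C$? This region is known explicitly for scalar first-order equations \cite{Nish,KZ}. For a given system and delay it can be traced from its bifurcation curves \cite{Zhou}.

For long delays, Flunkert et al.\ \cite{Flunkert} found that the MSF of a delay-coupled network becomes rotationally symmetric. The rigorous tool behind this is the Asymptotic Continuous Spectrum (ACS) \cite{LWY,SWLY}, which also governs delay-independent stability \cite{YWPT} and delay-induced bifurcation sequences \cite{WCKY}. With it, Maia et al.\ \cite[Theorem 3.1]{Maia} identified the critical radius $r_*$ for a stable equilibrium with an invertible coupling matrix. Thus the limiting disc itself is known. The corresponding instability statement concerns a fixed $\lambda$ outside the disc and an unspecified large delay.

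Wang, Amann, Cao, Kurths and Yanchuk \cite[Theorem 5.2]{WACKY} studied the approach to the circle for second-order active agents with purely delayed coupling. They expanded the bifurcation curve to first order in $1/\tau$, at frequencies $\omega=O(1/\tau)$. The present paper strengthens that theorem in three ways.

First, we give explicit bounds at finite delay for every linear DDE with one delay and a Hurwitz instantaneous matrix (Theorem~\ref{thm:finite}). They limit how far the ACS of a stable equation can extend to the unstable side. The worst case has order $\tau^{-2}$ for one spectral branch and $\tau^{-1}$ for two or more. These bounds allow delayed local feedback and instantaneous coupling.

Second, for stable instantaneous local dynamics and purely delayed coupling in any dimension, we describe the whole of $S_\tau$ at large delay (Theorem~\ref{thm:shape}). Unless the coupling has no effect on the spectrum, $S_\tau$ is strictly convex, and we find its boundary profile and exact rate of convergence. For a simple branch with a nondegenerate maximum, the rate $\tau^{-2}$ is what the expansions in \cite{WY,SWLY} suggest. We assume neither simplicity nor nondegeneracy.

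Third, we evaluate the result for the agents of \cite[Theorem 5.2]{WACKY} and find three regimes (Corollary~\ref{cor:agents}). In one of them the circle obtained from low frequencies is not the limiting stability boundary.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:mode} treats a single mode at finite delay. Section~\ref{sec:coupled} describes the stability region of coupled agents, and Section~\ref{sec:concl} concludes.

\section{The linear model of coupled agents}\label{sec:model}

In the model of \cite{WACKY}, $N$ inertial agents follow a virtual leader under delayed proportional-derivative control. The position error $e_i$ of agent $i$ satisfies
\begin{align*}
\ddot e_i={}&-k_0e_i-h_0\dot e_i-k_0^\tau e_i(t-\tau)-h_0^\tau\dot e_i(t-\tau)\\
&-\sum_{j=1}^N\mathbf L_{ij}\bigl[ke_j+h\dot e_j+k^\tau e_j(t-\tau)+h^\tau\dot e_j(t-\tau)\bigr],
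\end{align*}
where $\mathbf L$ is the Laplacian matrix. The superscript $\tau$ is only a label: the eight real gains do not depend on the delay. Each Cartesian component obeys
\begin{equation}\label{eq:network}
\dot Z(t)=(I_N\otimes M-\mathbf L\otimes P)Z(t)+(I_N\otimes M^\tau-\mathbf L\otimes P^\tau)Z(t-\tau)
\end{equation}
with
\begin{equation}\label{eq:agents}
M=\begin{bmatrix}0&1\\-k_0&-h_0\end{bmatrix},\quad
M^\tau=\begin{bmatrix}0&0\\-k_0^\tau&-h_0^\tau\end{bmatrix},\quad
P=\begin{bmatrix}0&0\\k&h\end{bmatrix},\quad
P^\tau=\begin{bmatrix}0&0\\k^\tau&h^\tau\end{bmatrix}.
\end{equation}
Unless we refer to \eqref{eq:agents}, the four matrices in \eqref{eq:network} are arbitrary complex $n\times n$ matrices that do not depend on $\tau$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Master stability function}

Put $\mathbf L$ in triangular form. The characteristic determinant of \eqref{eq:network} then factors into those of the modes
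\begin{equation}\label{eq:mode}
\dot x(t)=(M-\lambda P)x(t)+(M^\tau-\lambda P^\tau)x(t-\tau),
\end{equation}
where $\lambda$ runs through the eigenvalues of $\mathbf L$. Each mode has the form
\begin{equation}\label{eq:dde}
\dot x(t)=Ax(t)+Bx(t-\tau),\qquad A,B\in\mathbb C^{n\times n}.
\end{equation}
We write
\[
\chi(\mu,y)=\det[\mu I-A-yB],\qquad p(\mu)=\chi(\mu,0),\qquad \Delta(\mu)=\chi(\mu,e^{-\mu\tau}).
\]
The characteristic roots are the zeros of $\Delta$, and $\Lambda$ denotes the supremum of their real parts. Equation \eqref{eq:dde} is exponentially stable if and only if $\Lambda<0$, or equivalently if there is no root with $\Re\mu\ge0$ \cite{HVL}. We call it \emph{stable} in this case and \emph{unstable} otherwise. The MSF $\Lambda(\lambda)$ is the value of $\Lambda$ for \eqref{eq:mode}, and
\[
S_\tau=\{\lambda\in\mathbb C:\Lambda(\lambda)<0\}.
\]
The network is stable exactly when all eigenvalues of $\mathbf L$ lie in $S_\tau$.

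\subsection{Peak gain and group delay}

Let $A$ be Hurwitz, that is, let its eigenvalues $a_1,\dots,a_n$ have negative real parts. Put $G(\mu)=(\mu I-A)^{-1}B$, and let $m\le\operatorname{rank}B$ be the degree of $\chi$ in $y$. For $\Re\mu\ge0$,
\begin{equation}\label{eq:factor}
\chi(\mu,y)=p(\mu)\prod_{j=1}^m\bigl(1-y\nu_j(\mu)\bigr),
\end{equation}
where the $\nu_j(\mu)$ are eigenvalues of $G(\mu)$ and the remaining eigenvalues vanish.

\begin{definition}
With $\spr$ denoting the spectral radius, set
\[
\rho_\sigma=\max_{\omega\in\mathbb R}\spr G(\sigma+i\omega)\quad(\sigma\ge0),\qquad
\kappa=\max_{\omega\in\mathbb R}\Re\frac{p'(i\omega)}{p(i\omega)} .
\]
We call $\rho=\rho_0$ the \textbf{peak gain} and $\kappa$ the \textbf{maximal group delay}.
\end{definition}

The ACS consists of the $m$ branches $\gamma_j(\omega)=\ln|\nu_j(i\omega)|$, so $\ln\rho$ is its maximum. The number $\kappa$ depends on $A$ alone and is at most the sum $\sum_j1/|\Re a_j|$ of the relaxation times. If $m=0$, then $\rho=0$ and the delayed term has no effect on the spectrum. If $m\ge1$, then $\rho>0$.

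In the next lemma, (i) is the usual argument for delay-independent stability, cf.\ \cite{YWPT}, and (iii) is an estimate of Bernstein--Walsh type.

\begin{lemma}\label{lem:basic}
Let $A$ be Hurwitz and $m\ge1$.

\textnormal{(i)} We have $\chi(\mu,y)\ne0$ for $\Re\mu\ge0$ and $|y|<1/\rho$. In particular, $|\nu_j(\mu)|\le\rho$ for $\Re\mu\ge0$, and $\rho<1$ implies stability for every $\tau$.

\textnormal{(ii)} On the same set, $U:=\partial_\mu\chi/\chi$ satisfies $\Re U(\mu,y)>0$ and $\Re U(\mu,0)\le\kappa$.

\textnormal{(iii)} The function $\sigma\mapsto\rho_\sigma$ is continuous and nonincreasing, and $\rho\le e^{2\kappa\sigma}\rho_\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:factor}, $A+yB$ has no eigenvalue on the imaginary axis for $|y|<1/\rho$. It is Hurwitz at $y=0$, and hence on this whole disc. This gives (i). It also gives $\Re U>0$, since $U$ is the sum of $1/(\mu-a)$ over the eigenvalues $a$ of $A+yB$. The harmonic function $\Re(p'/p)$ vanishes at infinity, so the maximum principle completes (ii).

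Continuity of $\rho_\sigma$ holds because $G$ is continuous and vanishes at infinity. Monotonicity follows from (i) applied to $(A-\sigma I,B)$. Put $p^*(\mu)=\overline{p(2\sigma-\bar\mu)}$. The matrix function $\tilde G=pG/p^*$ is holomorphic for $\Re\mu\le\sigma$ and vanishes at infinity. On $\Re\mu=\sigma$ we have $|p^*|=|p|$, so $|\tr\tilde G^l|\le n\rho_\sigma^l$ there for all $l\ge1$. The maximum principle extends this bound to $\Re\mu\le\sigma$. Therefore $\spr\tilde G=\limsup_l|\tr\tilde G^l|^{1/l}\le\rho_\sigma$ in that half-plane. By (ii),
\[
\spr G(i\omega)\le\rho_\sigma\frac{|p(2\sigma+i\omega)|}{|p(i\omega)|}\le\rho_\sigma e^{2\kappa\sigma}.\qedhere
\]
\end{proof}

For $\sigma\ge0$ we will use the \emph{shifted pair} $(A-\sigma I,\,e^{-\sigma\tau}B)$. Its characteristic roots are those of \eqref{eq:dde} moved by $-\sigma$. It has the same $m$, its peak gain is $e^{-\sigma\tau}\rho_\sigma$, and it satisfies Lemma~\ref{lem:basic}(ii) with the original $\kappa$.

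\section{The case of a single mode}\label{sec:mode}

\subsection{Stability bounds at finite delay}

The condition $\rho<1$ is sufficient for stability. The following theorem shows how close it is to being necessary at a given delay.

\begin{theorem}\label{thm:finite}
Let $A$ be Hurwitz and $m\ge1$.

\textnormal{(i)} If $m=1$, $\tau\ge3\kappa$, and \eqref{eq:dde} is stable, then
\[
\rho<\frac1{\cos(\pi\kappa/\tau)} .
\]

\textnormal{(ii)} Let $\tau\ge100m\kappa$ and $\rho\ge1$, and let $\sigma\ge0$ be the unique solution of $\rho_\sigma=e^{\sigma\tau}$. Then
\[
\sigma-\frac{41m\kappa}{\tau^2}\le\Lambda\le\sigma .
\]

\textnormal{(iii)} If $\tau\ge100m\kappa$ and \eqref{eq:dde} is stable, then $\rho<\exp(42m\kappa/\tau)$.
\end{theorem}

Step 1 below is a variant of the classical lemma of M.~Riesz on the decay of a trigonometric polynomial from its maximum; see \cite{BE} for related inequalities. Step 4 is a standard argument of Hermite--Biehler theory \cite[Chapter VII]{Levin}.

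\begin{proof}
First let $m=1$. The rational function $g=\nu_1/\rho$ vanishes at infinity, satisfies $|g|\le1$ for $\Re\mu\ge0$, and has $|g(i\omega_*)|=1$ for some real $\omega_*$. Put
\[
f(\mu)=g(\mu)e^{-\mu\tau},\qquad F=\{f(\mu):\Re\mu\ge0\}.
\]
Equation \eqref{eq:dde} is unstable exactly when $1/\rho\in F$. Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:phase}
\Re\,\partial_\mu\ln\bigl(1-yg(\mu)\bigr)\ge-\kappa\qquad(\Re\mu\ge0,\ |y|<1).
\end{equation}

\emph{Step 1: every ray from the origin contains a point of $F$ of modulus at least $\cos(\pi\kappa/\tau)$.}
Let $u(t)=g(i\omega_*+it)/g(i\omega_*)$, so that $u(0)=1$ and $|u|\le1$. Integrating \eqref{eq:phase} along the imaginary axis yields
\[
\Arg(1-yu(t))\ge\Arg(1-y)-\kappa t\qquad(t\ge0,\ |y|<1).
\]
Let $y\to1$ within the disc so that $\Arg(1-y)\to\pi/2$. We find that $u(t)=1$ or $\Arg(1-u(t))\ge\pi/2-\kappa t$. For $0\le t\le\pi/\tau$ we have $\kappa t\le\pi/3$, so $u(t)$ lies in the smaller segment of the unit disc cut off by the chord from $1$ to $e^{-2i\kappa t}$. Hence
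\[
|u(t)|\ge\cos\kappa t,\qquad -2\kappa t\le\Arg u(t)\le0 .
\]
For $-\pi/\tau\le t\le0$, the same argument with $\Arg(1-y)\to-\pi/2$ gives $|u(t)|\ge\cos\kappa t$ and $0\le\Arg u(t)\le2\kappa|t|$. Thus the continuous function $\Arg u(t)-\tau t$ is at least $\pi$ at $t=-\pi/\tau$ and at most $-\pi$ at $t=\pi/\tau$. Up to a constant it is the argument of $f(i\omega_*+it)$, and the claim follows.

\emph{Step 2: if $z\in F$ and $|z|\ge1/2$, then $F$ contains the segment from $z$ to $z/(2|z|)$.}
In \eqref{eq:phase} choose $y$ with $yg(\mu)=b\in(0,|g(\mu)|)$. This gives $\Re(g'/g)\le\kappa(1-b)/b$. Hence $\Re(g'/g)\le\kappa$ wherever $\Re\mu\ge0$ and $|g|\ge1/2$. On the compact set $\{\Re\mu\ge0,\ |f|\ge1/2\}$ we therefore have $\Re(f'/f)\le\kappa-\tau<0$. Solve $d\mu/dt=-f(\mu)/f'(\mu)$, starting from a preimage of $z$ in this set. Then $f(\mu(t))=ze^{-t}$, and $\Re\mu(t)$ increases while $\mu(t)$ is in the set. So the solution stays in the set until $|f|=1/2$.

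\emph{Step 3: conclusion for $m=1$.}
If $1/\rho=\cos(\pi\kappa/\tau)$, which is at least $1/2$, then Steps 1 and 2 give $1/\rho\in F$, and there is a root with $\Re\mu\ge0$. If $\rho$ is larger, choose $\sigma>0$ with $e^{-\sigma\tau}\rho_\sigma=1/\cos(\pi\kappa/\tau)$. The previous case, applied to the shifted pair, gives a root of $\Delta$ with $\Re\mu\ge\sigma$. Statement (i) follows.

\medskip
We turn to (ii). After passing to the shifted pair, we may assume $\rho=1$ and $\sigma=0$. Then $\Lambda\le0$ by Lemma~\ref{lem:basic}(i). Put $\varepsilon=\kappa/\tau\le1/(100m)$, and suppose that $\Delta$ has no zero in $\Re\mu>-s/\tau$, where $s>0$. It suffices to prove $s<41m\varepsilon$.

\emph{Step 4: a nonnegative harmonic function.}
Let $E(\mu)=e^{m\tau\mu/2}\Delta(\mu)$ and $\Phi=\Re(E'/E)$. Fix $c>-s/\tau$. In the half-plane $\Re\mu\ge c$, the function $\Delta$ has no zeros and $\Delta(\mu)\sim\mu^n$ at infinity. Since $\chi$ has degree $m$ in $y$, in this half-plane we also have
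\[
|E(2c-\bar\mu)|\le C(1+|\mu|)^ne^{m\tau\Re\mu/2}.
\]
So $\overline{E(2c-\bar\mu)}/E(\mu)$ is bounded and holomorphic there, with modulus one on $\Re\mu=c$. By the Phragm\'en--Lindel\"of principle its modulus is at most one. That is, $|E(c+t+i\omega)|\ge|E(c-t+i\omega)|$ for $t\ge0$. Differentiating at $t=0$ gives $\Phi(c+i\omega)\ge0$.

Thus $\Phi$ is nonnegative and harmonic for $\Re\mu>-s/\tau$. By the Poisson representation, the product of such a function with the distance to the boundary is nondecreasing along horizontal lines. Hence
\begin{equation}\label{eq:harnack}
(s+x)\,\Phi(x/\tau+i\omega)\le(s+1)\,\Phi(1/\tau+i\omega)\qquad(0<x\le1,\ \omega\in\mathbb R).
\end{equation}

\emph{Step 5: estimates in the right half-plane.}
Define
\[
V(\mu,y)=\frac m2-\frac{y\,\partial_y\chi}{\chi}=\frac12\sum_{j=1}^m\frac{1+y\nu_j(\mu)}{1-y\nu_j(\mu)} .
\]
Then $\Phi=\Re U+\tau\Re V$ at $y=e^{-\mu\tau}$, and $\partial_\mu V=-y\,\partial_yU$. Let $\Re\mu\ge0$ and $|y|=e^{-x}<1$. Each summand of $V$ has positive real part, and $\Re V\le\frac m2\coth\frac x2$. By Lemma~\ref{lem:basic}(ii), $U(\mu,\cdot)$ has positive real part on the unit disc, and $\Re U(\mu,0)\le\kappa$. The Herglotz formula therefore gives
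\begin{equation}\label{eq:cara}
\Re U\le\kappa\coth\frac x2,\qquad
|\partial_\mu V|=|y\,\partial_yU|\le\frac{2\kappa|y|}{(1-|y|)^2}\le\frac{2\kappa}{x^2}.
\end{equation}
In particular, for all real $\omega$,
\begin{equation}\label{eq:upper}
\tau^{-1}\Phi(1/\tau+i\omega)\le(m/2+\varepsilon)\coth\tfrac12\le1.11\,m .
\end{equation}

\emph{Step 6: a large value of $\Phi$ near the peak.}
Choose $\omega_*$ such that $G(i\omega_*)$ has an eigenvalue $\nu_*$ of modulus one. Then choose $\omega$ with $|\omega-\omega_*|\le\pi/\tau$ and $e^{i\omega\tau}=\nu_*$. Put
\[
x=13\varepsilon\le0.13,\qquad \mu=x/\tau+i\omega,\qquad y=e^{-\mu\tau}=e^{-x}/\nu_* .
\]
The summand belonging to $\nu_*$ gives $\Re V(i\omega_*,y)\ge\frac12\coth\frac x2\ge1/x$. Also $|\mu-i\omega_*|\le3.25/\tau$. Integrating \eqref{eq:cara} from $i\omega_*$ to $\mu$ with $y$ fixed, we obtain
\[
\tau^{-1}\Phi(\mu)\ge\Re V(\mu,y)\ge\frac1x-\frac{6.5\,\varepsilon}{x^2}=\frac1{26\varepsilon}.
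\]
Together with \eqref{eq:harnack} and \eqref{eq:upper}, this yields $s<29m\varepsilon(1+s)$. Since $29m\varepsilon\le0.29$, we conclude that $s<41m\varepsilon$. Statement (ii) follows.

For (iii), return to the original pair and assume $\rho\ge1$, as otherwise there is nothing to prove. Stability and (ii) give $\sigma<41m\kappa/\tau^2$. By Lemma~\ref{lem:basic}(iii), $\ln\rho\le\sigma(\tau+2\kappa)\le1.02\,\sigma\tau<42m\kappa/\tau$.
\end{proof}

\subsection{Examples showing sharpness}

\emph{Example 1.} For $\kappa\dot x=-x-\rho\,x(t-\tau)$ with $\rho>0$, the peak gain is $\rho$ and the maximal group delay is $\kappa$. A root $i\omega$ with $\omega\ge0$ occurs exactly when $\omega\tau+\arctan\kappa\omega$ is an odd multiple of $\pi$ and $\rho^2=1+\kappa^2\omega^2$. As $\rho$ grows, stability is therefore first lost at
\[
\rho=1+\frac{\pi^2\kappa^2}{2\tau^2}+O(\tau^{-3}).
\]
The bound in Theorem~\ref{thm:finite}(i) has the same expansion, so its exponent and its leading constant are optimal.

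\medskip\noindent
\emph{Example 2.} Let $\delta=1/\tau$ and
\[
H=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix},\quad
T=\begin{bmatrix}1&0\\0&(1+2\delta)^{-1}\end{bmatrix},\quad
A=-H^{-1},\quad B=-\Bigl(1+\frac\delta3\Bigr)H^{-1}T .
\]
Here $m=\kappa=2$ and $G(\mu)=-(1+\delta/3)(I+\mu H)^{-1}T$. Both matrix factors are contractions on the imaginary axis. Hence $\rho=1+1/(3\tau)$, attained at $\omega=0$. We claim that the equation is stable for all large $\tau$.

Suppose that roots with $\Re\mu\ge0$ exist along a sequence $\tau\to\infty$. With $y=-(1+\delta/3)e^{-\mu\tau}$, they satisfy $\det[I+\mu H-yT]=0$. The smallest singular value of $I+\mu H$ is $|1+\mu/2|$, so $|1+\mu/2|\le|y|\le1+\delta/3$. Thus $\mu\to0$, and then $y\to1$. Consequently $e^{-\mu\tau}\to-1$, and $\liminf\tau|\mu|\ge\pi$.

With $z=1+\mu$ and $a=\sqrt{1+2\delta}\,\mu/2$, the determinant equation reads
\[
\bigl(y-(1+\delta)z-a\bigr)\bigl(y-(1+\delta)z+a\bigr)=\delta^2z^2 .
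\]
One factor has modulus at least $|a|$. The other therefore has modulus at most $\delta^2|z|^2/|a|\le(2/\pi+o(1))\delta$. Since $\Re((1+\delta)z\pm a)\ge1+\delta$, we get $\Re y\ge1+(1-2/\pi-o(1))\delta$. This contradicts $|y|\le1+\delta/3$, because $1-2/\pi>1/3$.

Appending uncoupled copies of $\dot x=-x+\frac12x(t-\tau)$ gives such an example for every $m\ge2$. So the order $1/\tau$ in Theorem~\ref{thm:finite}(iii) is optimal for each $m\ge2$, even for fixed real $A$ and real $B$ ranging over a bounded set.

\section{Stability region of coupled agents}\label{sec:coupled}

\subsection{General feedback and coupling}

Where $M-\lambda P$ is Hurwitz, let $\rho(\lambda)$ and $\kappa(\lambda)$ be the peak gain and the maximal group delay of \eqref{eq:mode}. Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:finite} give the following directly.

\begin{corollary}\label{cor:general}
Let $\mathcal K\subset\mathbb C$ be a compact set on which $M-\lambda P$ is Hurwitz, and let $\bar\kappa=\max_{\mathcal K}\kappa(\lambda)$. For $\lambda\in\mathcal K$ and $\tau\ge100n\bar\kappa$,
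\[
\rho(\lambda)<1\ \Longrightarrow\ \lambda\in S_\tau\ \Longrightarrow\ \rho(\lambda)<e^{42n\bar\kappa/\tau}.
\]
For the agents \eqref{eq:agents}, the implications hold for all $\tau\ge3\bar\kappa$ with the last bound replaced by $1/\cos(\pi\bar\kappa/\tau)$. In that case
\[
\rho(\lambda)=\max_{\omega\in\mathbb R}
\left|\frac{k_0^\tau+\lambda k^\tau+i\omega(h_0^\tau+\lambda h^\tau)}{k_0+\lambda k-\omega^2+i\omega(h_0+\lambda h)}\right|.
\]
\end{corollary}

\subsection{Purely delayed coupling}

From now on, $M^\tau=P=0$ and $M$ is Hurwitz. The symbols $\chi,p,\nu_j,m,\rho,\kappa$ refer to the pair $(M,-P^\tau)$. If $m=0$, then $S_\tau=\mathbb C$, so we assume $m\ge1$. The characteristic equation of \eqref{eq:mode} is $\chi(\mu,\lambda e^{-\mu\tau})=0$, and its peak gain is $|\lambda|/r_*$, where
\[
r_*=1/\rho=\min\{|y|:\chi(i\omega,y)=0\text{ for some }\omega\in\mathbb R\}.
\]
This is the radius of \cite{Flunkert,Maia}. A zero $(i\omega,y)$ of $\chi$ with $\omega\in\mathbb R$ and $|y|=r_*$ will be called a \emph{contact point}.

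Several branches may meet at a contact point, and they need not be analytic. Their form \eqref{eq:puiseux} below is the one found by Knese \cite{Knese} for stable polynomials in two variables; see also \cite{BKPS}. We include the argument in our coordinates.

\begin{lemma}\label{lem:branches}
There are finitely many contact points. There are also $\delta>0$ and functions $W_1,\dots,W_J$ on $D=\{|\xi|\le\delta,\ \Im\xi\le0\}$, each attached to a contact point $(i\omega_j,r_*e^{i\theta_j})$, with the following properties.

\textnormal{(i)} The points
\begin{equation}\label{eq:sheet}
(\mu,y)=\bigl(i(\omega_j+\xi),\ r_*e^{i(\theta_j+W_j(\xi))}\bigr),\qquad\xi\in D,
\end{equation}
are zeros of $\chi$. Every zero with $\Re\mu\ge0$ that is close enough to a contact point has this form.

\textnormal{(ii)} For a continuous determination of $\xi^{1/d_j}$ on $D$,
\begin{equation}\label{eq:puiseux}
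W_j(\xi)=Q_j(\xi)+\xi^{2q_j}\psi_j(\xi^{1/d_j}),\qquad c_j:=-\Im\psi_j(0)>0 .
\end{equation}
Here $Q_j$ is a real polynomial with $Q_j(0)=0$, $\psi_j$ is holomorphic, and $1\le d_j\le m$ and $1\le q_j\le nm$ are integers.
\end{lemma}

Thus $c_j$ and $q_j$ can be read off the ACS: near $\omega_j$, the corresponding branch lies $c_j(\omega-\omega_j)^{2q_j}(1+o(1))$ below the maximum.

\begin{proof}
Consider
\[
R(\omega)=\prod_{a,b=1}^m\bigl(1-r_*^2\,\nu_a(i\omega)\overline{\nu_b(i\omega)}\bigr).
\]
This is a polynomial of degree at most $m$ in the elementary symmetric functions of the $\nu_a$, and likewise in their conjugates. By \eqref{eq:factor}, these functions are polynomials divided by $p$. So $|p(i\omega)|^{2m}R(\omega)$ is a polynomial in $\omega$. Its degree is exactly $2nm$, since $R\to1$ at infinity. Every contact frequency is one of its zeros and carries at most $m$ contact points. This proves finiteness.

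Near a contact point, use the coordinates $(\xi,W)$ of \eqref{eq:sheet}. By Puiseux's theorem, the zeros of $\chi$ there form finitely many curves
\[
\xi=t^d,\qquad W=\sum_{l\ge1}b_lt^l,\qquad d\le m .
\]
On the rays $t=|t|e^{i\pi a/d}$, $a=0,\dots,2d-1$, the variable $\xi$ is real. Since $|y|=r_*e^{-\Im W}$, the definition of $r_*$ and finiteness give $\Im W<0$ on these rays for small $t\ne0$.

Let $l$ be the first index for which the $2d$ numbers $\Im(b_le^{i\pi al/d})$ are not all zero. None of them is positive, so their sum is negative. But this sum vanishes unless $2d$ divides $l$. Hence $l=2qd$ for an integer $q\ge1$, and $\Im b_l<0$. For $l'<l$, the cases $a=0$ and $a=1$ show that $b_{l'}$ is real, and that it vanishes unless $d$ divides $l'$. This is \eqref{eq:puiseux}.

Each curve supplies $d$ functions $W_j$, one for each determination of $\xi^{1/d}$ on $D$. Since $\Re\mu=-\Im\xi$, this gives (i). Finally, the factor $1-r_*^2/|y|^2$ of $R$ that belongs to the branch is $O(\xi^{2q})$, and the other factors are bounded. So $R$ has a zero of order at least $2q$, and $2q\le2nm$.
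\end{proof}

Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. Let $d_H(\tau)$ be the Hausdorff distance between $S_\tau$ and the disc $\{|\lambda|<r_*\}$.

\begin{theorem}\label{thm:shape}
Let $M^\tau=P=0$, let $M$ be Hurwitz, and let $m\ge1$.

\textnormal{(i)} For every $\tau>0$, the region $S_\tau$ contains $\{|\lambda|<r_*\}$. For $\tau\ge100m\kappa$ it is contained in $\{|\lambda|<r_*e^{42m\kappa/\tau}\}$, and
\[
|\Lambda(\lambda)-\Lambda(\lambda')|\le\frac{41m\kappa}{\tau^2}\qquad\text{whenever }|\lambda|=|\lambda'|\ge r_* .
\]

\textnormal{(ii)} If $m=1$ and $\tau\ge3\kappa$, then $S_\tau$ is star-shaped about the origin and contained in $\{|\lambda|<r_*/\cos(\pi\kappa/\tau)\}$.

\textnormal{(iii)} For all sufficiently large $\tau$, we have $S_\tau=\{re^{i\theta}:0\le r<r_*e^{\eta(\theta)}\}$. The function $\eta=\eta_\tau$ has Lipschitz constant $O(\tau^{-2})$, and, uniformly in $\theta$,
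\begin{equation}\label{eq:profile}
\eta(\theta)=\bigl(1+O(\tau^{-1/m})\bigr)\min_{1\le j\le J}c_j\left(\frac{\|\theta-\theta_j-\omega_j\tau\|}{\tau}\right)^{2q_j}.
\end{equation}

\textnormal{(iv)} For all sufficiently large $\tau$, the region $S_\tau$ is strictly convex.

\textnormal{(v)} With $q=\max_jq_j\in\{1,\dots,nm\}$,
\[
0<\liminf_{\tau\to\infty}\tau^{2q}d_H(\tau)\le\limsup_{\tau\to\infty}\tau^{2q}d_H(\tau)<\infty .
\]
The thresholds and implied constants in \textnormal{(iii)--(v)} depend on $M$ and $P^\tau$.
\end{theorem}

\begin{proof}
Statement (i) follows from Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:finite}(ii),(iii), because the number $\sigma$ there depends on $\lambda$ only through $|\lambda|$.

The inclusion in (ii) is Theorem~\ref{thm:finite}(i). In particular, all $\lambda$ with $|\lambda|\ge2r_*$ are unstable. Form the set $F$ of that proof for the pair $(M,-P^\tau)$. A point $\lambda\ne0$ is unstable exactly when $r_*/\lambda\in F$. By Step 2 of that proof, instability persists outward along each ray up to modulus $2r_*$. Hence $S_\tau$ is star-shaped.

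\emph{Construction of $\eta$.}
By \eqref{eq:puiseux}, the $W_j$ have a common Lipschitz constant $K$ on $D$ and are $C^2$ on $[-\delta,\delta]$. On this interval, $w_j=-\Im W_j$ satisfies
\[
w_j(\xi)=c_j\xi^{2q_j}\bigl(1+O(|\xi|^{1/m})\bigr),\qquad
w_j'(\xi)=2q_jc_j\xi^{2q_j-1}\bigl(1+O(|\xi|^{1/m})\bigr).
\]
Shrink $\delta$ so that each $w_j$ decreases on $[-\delta,0]$ and increases on $[0,\delta]$. Take $\tau\ge3K$ large. The map $\xi\mapsto x=\tau\xi+\Re W_j(\xi)$ is an increasing $C^2$ diffeomorphism of $[-\delta,\delta]$ onto an interval $I_j$. It fixes $0$, and $I_j$ contains all $x$ with $|x|\le(\tau-K)\delta$. Define $\eta_j(x)=w_j(\xi)$ on $I_j$.

For $|x|\le4\pi$ we have $\xi=(x/\tau)(1+O(1/\tau))$, $d\xi/dx=O(1/\tau)$, and $d^2\xi/dx^2=O(\tau^{-3})$. On this range, therefore,
\begin{equation}\label{eq:etaj}
\eta_j(x)=c_j(x/\tau)^{2q_j}\bigl(1+O(\tau^{-1/m})\bigr),\qquad
|\eta_j|+|\eta_j'|+|\eta_j''|=O(\tau^{-2}).
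\end{equation}
Put $\varphi_j=\theta_j+\omega_j\tau$ and
\[
\eta(\theta)=\min\{\eta_j(x):\ 1\le j\le J,\ x\in I_j,\ x\equiv\theta-\varphi_j\ (\mathrm{mod}\ 2\pi)\}.
\]
Each $\eta_j$ increases away from $0$ on both sides, so the minimum is attained with $|x|\le2\pi$. Locally in $\theta$, then, $\eta$ is the minimum of finitely many translates of the $\eta_j$, with arguments in $[-4\pi,4\pi]$. Formula \eqref{eq:profile} and the Lipschitz bound follow from \eqref{eq:etaj}.

To finish (iii), we show that $\lambda=r_*e^{s+i\theta}$ is unstable if and only if $s\ge\eta(\theta)$. For large $\tau$ we have $0\le\eta<42m\kappa/\tau$. By (i), only the range $0\le s<42m\kappa/\tau$ remains. Observe that any $\xi\in D$ satisfying
\begin{equation}\label{eq:root}
\tau\xi+W_j(\xi)=x-is,\qquad x\equiv\theta-\varphi_j\ (\mathrm{mod}\ 2\pi),
\end{equation}
gives $y=\lambda e^{-\mu\tau}$ in \eqref{eq:sheet}, and hence a characteristic root with $\Re\mu\ge0$.

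\emph{Instability implies $s\ge\eta(\theta)$.}
Let $\mu$ be a root with $\Re\mu\ge0$, and let $y=\lambda e^{-\mu\tau}$. Lemma~\ref{lem:basic}(i) gives $r_*\le|y|\le r_*e^s$ and $\Re\mu\le s/\tau$. Also, $\mu$ is bounded, being an eigenvalue of $M-yP^\tau$. By compactness, $(\mu,y)$ approaches the set of contact points as $\tau\to\infty$, uniformly in $\lambda$ and in the root. So for large $\tau$ it has the form \eqref{eq:sheet} with $\xi=u-iv$, $v\ge0$ and $|\xi|\le\delta/2$, and \eqref{eq:root} holds.

Now $|x|\le(\tau+K)\delta/2\le(\tau-K)\delta$. Hence $x=\tau u'+\Re W_j(u')$ for some $u'\in[-\delta,\delta]$. Comparison with the real part of \eqref{eq:root} gives $\tau|u-u'|\le K(|u-u'|+v)$, so $|u-u'|\le v$. The imaginary part gives
\[
s=\tau v-\Im W_j(\xi)\ge\tau v+w_j(u')-2Kv\ge\eta_j(x)\ge\eta(\theta).
\]

\emph{The inequality $s\ge\eta(\theta)$ implies instability.}
Choose $j$ and $|x|\le2\pi$ that attain the minimum defining $\eta(\theta)$. For large $\tau$ and each $v\in[0,\delta/2]$, the map
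\[
u\mapsto\bigl(x-\Re W_j(u-iv)\bigr)/\tau
\]
is a contraction of $[-\delta/2,\delta/2]$ into itself. Its fixed point $u(v)$ is continuous in $v$ and solves the real part of \eqref{eq:root}. The function $\tau v-\Im W_j(u(v)-iv)$ equals $\eta_j(x)\le s$ at $v=0$. At $v=\delta/2$ it is at least $\tau\delta/2-K\delta>s$. The intermediate value theorem yields a solution of \eqref{eq:root}, and (iii) is proved.

\emph{Convexity.}
By (iii), $S_\tau=\{\Psi<r_*\}$, where $\Psi(re^{i\theta})=re^{-\eta(\theta)}$. Near any nonzero point, $\Psi$ is a maximum of finitely many $C^2$ functions $r\beta(\theta)$. By \eqref{eq:etaj}, each has $\beta+\beta''=1+O(\tau^{-2})>0$. The Hessian of $r\beta(\theta)$ is $(\beta+\beta'')/r$ times the orthogonal projection onto the angular direction. So $\Psi$ is strictly convex along every line that misses the origin, and by continuity it is convex on $\mathbb C$. Thus $S_\tau$ is convex and its boundary contains no segment, which is (iv).

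\emph{The rate.}
We have $d_H(\tau)=r_*(e^{\max\eta}-1)$. An index with $q_j=q$ in \eqref{eq:profile} gives the upper bound in (v). For the lower bound, choose $\theta$ with $\|\theta-\varphi_j\|\ge\pi/J$ for all $j$.
\end{proof}

\begin{remark}
Every $q\in\{1,\dots,n\}$ occurs, already for real matrices with $m=1$. By spectral factorization, there is a real monic Hurwitz polynomial $p$ with $|p(i\omega)|^2$ proportional to $1+\omega^{2q}+\omega^{2n}$. Take its companion matrix as $M$, and choose $P^\tau$ so that $\chi=p+y$. Note also that each fixed system in Theorem~\ref{thm:shape} converges at least like $\tau^{-2}$. This is consistent with Example 2, in which the matrix $T$ varies with $\tau$.
\end{remark}

\subsection{Explicit rates for inertial agents}

For the matrices \eqref{eq:agents} with $M^\tau=P=0$, the equation $\chi(i\omega,y)=0$ has the single branch
\[
Y(\omega)=-\frac{k_0-\omega^2+ih_0\omega}{k^\tau+ih^\tau\omega}.
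\]
The regime is decided by the sign of
\[
\Gamma=(h_0^2-2k_0)(k^\tau)^2-k_0^2(h^\tau)^2 .
\]

\begin{corollary}\label{cor:agents}
In \eqref{eq:agents}, let $M^\tau=P=0$, $k_0>0$, $h_0>0$ and $(k^\tau,h^\tau)\ne(0,0)$. The following hold as $\tau\to\infty$.

\textnormal{(i)} If $\Gamma>0$, then $r_*=k_0/|k^\tau|$ and $\tau^2d_H(\tau)\to\pi^2r_*\Gamma/\bigl(2k_0^2(k^\tau)^2\bigr)$.

\textnormal{(ii)} If $\Gamma=0$, then $r_*=k_0/|k^\tau|$ and $\tau^4d_H(\tau)\to\pi^4r_*/(2k_0^2)$.

\textnormal{(iii)} If $\Gamma<0$, put
\[
v_*=\frac{-\Gamma}{(k^\tau)^2+\sqrt{(k^\tau)^4-(h^\tau)^2\Gamma}},\qquad
c=\frac{2v_*}{(k_0-v_*)^2+h_0^2v_*}.
\]
Then $r_*=|Y(\sqrt{v_*})|$, and $r_*<k_0/|k^\tau|$ if $k^\tau\ne0$. The limit points of $\tau^2d_H(\tau)$ form the interval $[\pi^2cr_*/4,\ \pi^2cr_*]$.
\end{corollary}

\begin{proof}
With $v=\omega^2$, write $|Y|^2=a(v)/b(v)$, where $a(v)=(k_0-v)^2+h_0^2v$ and $b(v)=(k^\tau)^2+(h^\tau)^2v$. If $\Gamma\ge0$, then $k^\tau\neq0$ and
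\[
\frac{|Y(\omega)|^2}{|Y(0)|^2}=1+\frac{\Gamma v+(k^\tau)^2v^2}{k_0^2\,b(v)}.
\]
So $\omega=0$ is the only contact frequency. For $\Gamma>0$ we read off $q=1$ and $c_1=\Gamma/(2k_0^2(k^\tau)^2)$. For $\Gamma=0$ we get $q=2$ and $c_1=1/(2k_0^2)$. Maximizing \eqref{eq:profile} over $\theta$ proves (i) and (ii).

The derivative of $a/b$ has the sign of $(h^\tau)^2v^2+2(k^\tau)^2v+\Gamma$. If $\Gamma<0$, this expression changes from negative to positive at $v_*$, which is thus the unique minimizer. The monic quadratic $a-r_*^2b$ has a double zero there, so
\[
\frac{|Y|^2}{r_*^2}=1+\frac{(v-v_*)^2}{r_*^2\,b(v)}.
\]
There are two conjugate contact points, with $\omega_{1,2}=\pm\sqrt{v_*}$, $q_{1,2}=1$ and $c_{1,2}=2v_*/a(v_*)=c$. With $\phi=\|\theta_1+\omega_1\tau\|$, formula \eqref{eq:profile} gives
\[
\tau^2d_H(\tau)=cr_*\max(\phi,\pi-\phi)^2+o(1).
\]
Since $\phi$ runs periodically through $[0,\pi]$, statement (iii) follows.
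\end{proof}

For the parameters $k_0=3$, $h_0=6$, $k^\tau=-2$, $h^\tau=0$ used in \cite{WACKY}, we find $r_*=3/2$, $\kappa=2$ and $d_H(\tau)\sim5\pi^2/(2\tau^2)$. Theorem~\ref{thm:shape}(ii) applies for every $\tau\ge6$.

\begin{remark}
Two points in \cite[Theorem 5.2]{WACKY}, where $k^\tau\ne0$, need amendment.

First, the low-frequency part of the bifurcation curve $Y(\omega)e^{i\omega\tau}$ studied there approaches the circle of radius $k_0/|k^\tau|$. This circle is the limiting stability boundary if and only if $\Gamma\ge0$. For $k_0=k^\tau=1$, $h^\tau=0$ and $h_0<\sqrt2$, it has radius $1$, while $r_*=h_0\sqrt{1-h_0^2/4}$ can be arbitrarily small.

Second, at a real point of this curve, the tangent deviates from the vertical by the angle
\[
\arctan\left|\frac{(\ln|Y|)'}{\tau+(\arg Y)'}\right|.
\]
Since $|Y|$ is even, this angle is $O(\tau^{-2})$ for $\omega=O(1/\tau)$. The term of order $1/\tau$ in the self-intersection angles of \cite[Theorem 5.2(iii)]{WACKY} is therefore absent. It cancels when $e^{i\omega\tau}$ is expanded beyond its leading value $\pm1$.
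\end{remark}

\section{Conclusions}\label{sec:concl}

For a linear mode with a Hurwitz instantaneous matrix and a delay above an explicit threshold, the peak gain decides stability outside an explicit window. In the worst case this window has width of order $\tau^{-2}$ for one spectral branch and $\tau^{-1}$ for several. For stable instantaneous local dynamics and purely delayed coupling that affects the spectrum, the stability region is eventually strictly convex. It approaches its limiting disc at a rate set by the flattest of the highest peaks of the ACS.

The constants $41$, $42$ and $100$ have not been optimized, and we do not know the best dependence on $m$ in Theorem~\ref{thm:finite}. The delay beyond which the region is convex is not explicit here. Modes whose instantaneous matrix has eigenvalues on the imaginary axis need a separate analysis.

\end{document}
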